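\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\NN}{\mathcal{N\!N}}
\newcommand{\Q}{\mathcal Q}
\newcommand{\G}{\mathcal G}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\fh}{\hat f}
\newcommand{\fs}{f^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
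\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Where Fully Trained ReLU Networks Need Regularization]{Where Fully Trained ReLU Networks Need Regularization:\\ Multiple Descent at the Even Powers of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study shallow ReLU networks with biases in which both layers are optimized under weight decay, including the limiting case of minimum-norm interpolation. The data are $N$ noisy observations at Gaussian inputs in $\R^d$, where $N$ grows polynomially and superlinearly in $d$. The target is any function that is well approximated by a network of moderate norm. We determine exactly when the learned function is consistent. Consistency fails precisely when $N$ is of the order of an even power $d^p$ and the weight decay is asymptotically below $e_p\,s\sqrt{Nd}$. Here $s$ is the noise level and $e_p$ is the ground state energy of a spherical spin glass, with $e_2\approx0.478$. In particular, the test error of the minimum-norm interpolant rises to constant order at $N\asymp d^2,d^4,d^6,\dots$ and tends to zero everywhere in between, even at the odd powers.
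\end{abstract}

\maketitle

\section{Introduction}

A wide ReLU network can fit any finite data set, so its predictions at new inputs are decided by the way it is regularized. Heiss, Teichmann and Wutte \cite{HTW} proposed to describe this choice by a penalty $P$ on function space and to read the behavior of the network off $P$. They did so for one input and a frozen random first layer. There, weight decay yields an adapted smoothing spline, and vanishing weight decay yields a spline interpolant.

The networks one would most like to understand have many inputs and a trained first layer. Their $P$-functional is known \cite{Bach,SESS,OWSS}, but knowing it has not settled the following questions.
\begin{enumerate}[I.]
\item \textbf{Generalization}: When does the smallest network that fits noisy data exactly recover the target?
\item \textbf{Regularization}: When it does not, how much weight decay is needed?
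\item \textbf{Sample size}: Can more data make such a network worse?
\end{enumerate}
Theorems~\ref{thm:peak} and~\ref{thm:valley} answer all three for Gaussian data at every superlinear polynomial sample size.

\subsection{The Regression Problem in High Dimension}

We observe
\begin{equation}\label{eq:model}
y_i=\fs(x_i)+s\,\eps_i,\qquad i=1,\dots,N,
\end{equation}
where $x_i\sim\gamma:=\mathcal N(0,I_d)$ and $\eps_i\sim\mathcal N(0,1)$ are all independent and $s>0$ is fixed. We let $d\to\infty$. The sample size $N$ and the target $\fs$ depend on $d$.

\begin{remark}[notation]
We write $\|\cdot\|_r$ for Gaussian $L^r$ norms, and $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms. We put $X=(x_i)_i$ and $f(X)=(f(x_i))_i$. The function $f_{\ge k}$ is $f$ minus its $L^2(\gamma)$-projection onto the polynomials of degree less than $k$. A statement holds \emph{with high probability} (w.h.p.) if it holds on events whose probability tends to one. The sequences implicit in $o(\cdot)$ and $O(\cdot)$ are then deterministic. Constants $c,C>0$ do not depend on $d$ and may change from line to line. Finally, $a\ll b$ means $a/b\to0$, and $a\asymp b$ means $c\le a/b\le C$.
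\end{remark}

\subsection{A borderline problem}

Rademacher complexity bounds the generalization gap of a network $f$ by a multiple of $P(f)\sqrt{d/N}$ \cite{Bach}. The same estimate shows that fitting the noise forces $P(f)\ge cs\sqrt{N/d}$. For an interpolating network the bound is therefore at best of the order of the noise level, whatever $N$ is. It cannot tell whether the error tends to zero. We will see that the answer depends on the exact constant in front of $s\sqrt{N/d}$.

\subsection{Resolving the borderline: a staircase of ground state energies}

The correlation of a neuron with the noise is a random function of the neuron's direction. In high dimension it behaves like the Hamiltonian of a mixed spherical spin glass, with one component for each Hermite degree of the ReLU. Components of degree $j$ with $d^j\ll N$ have too few degrees of freedom to help in fitting noise. If the degrees $j\ge k$ remain, the best neuron has correlation $e_k\sqrt{Nd}$ with $\eps$, where $e_k$ is a ground state energy. We show that
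\[
e_2>e_3=e_4>e_5=e_6>\cdots>0 .
\]
For even $p$ this leads to two regimes.
\begin{itemize}
\item If $N\asymp d^p$, using degree $p$ still lowers the cost of fitting noise, because $e_p>e_{p+1}$. At this sample size it can only be used by placing a polynomial of non-negligible norm in the prediction error. The optimal network does exactly this, unless the weight decay reaches $e_ps\sqrt{Nd}$. This is Theorem~\ref{thm:peak}, our main result.
\item If $d^{p-2}\ll N\ll d^p$, the Lagrange multipliers of the training problem become proportional to the noise, and this forces consistency. This is Theorem~\ref{thm:valley}. It holds right up to both ends of the range and at $N\asymp d^{p-1}$ for $p\ge4$, so the classification has no gaps.
\end{itemize}

\subsection{Related Work}

\begin{itemize}
\item For linear predictors, harmless interpolation of noise is well understood for the Euclidean norm \cite{BLLT}, the $\ell_1$ norm \cite{WDY} and general norms \cite{KZSS,BS}. These results require Gaussian or sub-Gaussian features. They do not cover the continuum of ReLU features of a single input $x\in\R^d$.
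\item For kernel methods, which describe wide networks with a frozen first layer, multiple descent was studied in \cite{LRZ}. The error between integer powers of $d$ was found in \cite{GMMM}, and the error at integer powers in \cite{XHMLP}. These estimators are linear in $y$ and have a closed form. Ours has neither property.
\item For networks with a trained first layer:
\begin{itemize}
\item Benign overfitting in classification is proved in \cite{FCB,KYS,KGMMN}, with $d$ at least of order $N$.
\item For $d=1$, overfitting is not benign \cite{KYS,JVS}. The paper \cite{JVS} treats minimum-norm regression, as we do. Intermediate dimensions are explored numerically in \cite{KYS}.
\item For the quadratic activation, \cite{ETZK} gives sharp asymptotics at $N\asymp d^2$. There the problem reduces to nuclear-norm matrix sensing and has a single critical scale.
\end{itemize}
We know of no earlier proof of repeated peaks for fully trained ReLU networks, or of a sharp threshold for the weight decay that removes them.
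\item Several of our tools are borrowed. The ground state formula is that of Chen and Sen \cite{CS}. The first half of our chaos estimate combines Lata\l a's argument \cite[Section~1.4]{Tal} with Chatterjee's interpolation of moments \cite{Cha}. Using many nearly orthogonal near-maximizers to improve concentration is an idea of Subag \cite{Sub}, which Huang and Sellke \cite{HS} applied to the lower tail of the ground state. Lemma~\ref{le:rough} adapts the harmonic networks of \cite{BELM}. Lemma~\ref{le:tails} adapts Maurey's sampling method as used in \cite{SFBL}.
\end{itemize}

Section~\ref{sec:networks} introduces the networks and the constants $e_k$. Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} combines them. All proofs are in Appendix~\ref{sec:proofs}.

\section{Fully Trained Shallow Neural Networks}\label{sec:networks}

\begin{definition}[learned function]
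Let $\sigma=\max(0,\cdot)$, let $n\ge N+1$ be any width, and put
\[
\NN_\theta(x)=\sum_{k=1}^n w_k\,\sigma(b_k+\ip{v_k}{x}),\qquad \theta=(w,b,v)\in\R^n\times\R^n\times\R^{n\times d}.
\]
For $\lambda>0$, a \emph{learned function} is $\fh=\NN_\theta$ for any global minimizer $\theta$ of
\[
\sum_{i=1}^N(\NN_\theta(x_i)-y_i)^2+\lambda|\theta|^2 .
\]
For $\lambda=0$, it is $\fh=\NN_\theta$ for any $\theta$ that minimizes $|\theta|^2$ subject to $\NN_\theta(X)=y$.
\end{definition}

Learned functions need not be unique. Every statement below holds simultaneously for all of them.

\begin{definition}[$P$-functional and dual norm]
Write $\tilde x=(1,x)$ and $\sigma_\vt(x)=\sigma(\ip{\vt}{\tilde x})$ for $\vt\in\Sp^d$. For a network $f$ and a vector $z\in\R^N$, let
\[
P(f)=\inf\Big\{\sum_k|c_k| : f=\sum_kc_k\sigma_{\vt_k}\text{ (finite sum)}\Big\},\qquad
h(z)=\max_{\vt\in\Sp^d}|\ip{z}{\sigma_\vt(X)}|.
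\]
Thus $|\ip z{f(X)}|\le h(z)P(f)$.
\end{definition}

\begin{lemma}[certificate]\label{le:cert}
Almost surely, learned functions exist and satisfy $P(\fh)=\frac12|\theta|^2$. There is a vector $z$, equivariant under permutations of the data, such that every learned function satisfies
\[
h(z)\le1,\qquad \ip z{\fh(X)}=P(\fh),\qquad y-\fh(X)=\lambda z .
\]
If a point $(x_0,y_0)$ is added and $z^+$ is the certificate of the enlarged sample, then
\begin{equation}\label{eq:loo}
z_0^+\,\big(y_0-\fh(x_0)\big)\ge0 .
\end{equation}
\end{lemma}

For $\varphi=\sum_{j\ge2}a_j\mathrm{He}_j/\sqrt{j!}$ with $\|\varphi'\|_2<\infty$, put $\xi_\varphi(q)=\sum_ja_j^2q^j$. Let $G_\varphi$ be the centered Gaussian field on $\Sp^{d-1}$ with covariance
\[
\E\,G_\varphi(u)G_\varphi(u')=\xi_\varphi(\ip u{u'})=\E\,\varphi(\ip ux)\varphi(\ip{u'}x).
\]

\begin{definition}[ground state energies]
Let
\[
\Q(\varphi)=\inf_\Gamma\frac12\int_0^1\Big(\xi_\varphi''(q)\Gamma(q)+\frac1{\Gamma(q)}\Big)dq,
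\]
where $\Gamma:[0,1]\to(0,\infty)$ is continuous, non-increasing and concave. For $k\ge2$, put $e_k=\Q(\sigma_{\ge k})$.
\end{definition}

We use one theorem from spin glass theory: \emph{if $\varphi$ is a polynomial, then $d^{-1/2}\,\E\max G_\varphi\to\Q(\varphi)$} (\cite[Theorem~1]{CS}; see also \cite[Theorem~2.1]{HS}).

\begin{lemma}[staircase]\label{le:stair}
\leavevmode
\begin{enumerate}[a)]
\item For every $\varphi$ as above, $d^{-1/2}\,\E\max G_\varphi\to\Q(\varphi)$. Both sides are $1$-Lipschitz in $\varphi$ for the norm $\|\varphi'\|_2$.
\item Biases do not help: $\Q\big((1+b^2)^{-1/2}\sigma(\cdot+b)_{\ge k}\big)\le e_k$ for all $b\in\R$ and $k\ge2$.
\item For even $p\ge2$ we have $e_p>e_{p+1}=e_{p+2}>0$. Moreover,
\[
e_2=\frac1{\sqrt{2\pi}}\int_0^1(1-q^2)^{-1/4}dq\approx0.478 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Lemmas~\ref{le:cert} and~\ref{le:stair} are proved in Appendix~\ref{sec:basic}.
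\end{proof}

\section{Main Theorems}\label{sec:main}

The following assumptions are in force for the rest of the paper.

\begin{assumption}[sample size]
The data follow \eqref{eq:model}, and $d^{1+\delta_0}\le N\le d^{1/\delta_0}$ for a fixed $\delta_0>0$.
\end{assumption}

\begin{assumption}[target]\label{as:target}
There are deterministic networks $g=g_d$ with $P(g)=o(\sqrt{N/d})$ and $\|\fs-g\|_r\to0$ for every fixed $r<\infty$.
\end{assumption}

\begin{assumption}[weight decay]
The parameter $\lambda=\lambda_d\ge0$ is deterministic, and $\lambda/(s\sqrt{Nd})\to\Lambda\in[0,\infty)$.
\end{assumption}

\begin{example}
Assumption~\ref{as:target} holds for all networks of bounded norm, of any width. It also holds for $\fs(x)=F(Ux)$, where $U\in\R^{k\times d}$ has orthonormal rows and $F:\R^k\to\R$ is a fixed measurable function of polynomial growth. Indeed, networks on $\R^k$ are dense in every Gaussian $L^r$ with $r<\infty$, so $P(g)$ can be made to grow as slowly as we like.
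\end{example}

We call $\fh$ \emph{consistent} if w.h.p.\ $\|\fh-\fs\|_r=o(1)$, for every fixed $r\in[1,2)$.

\subsection{Even Powers \texorpdfstring{$\to$}{to} a Sharp Threshold for Weight Decay}

\begin{theorem}[peaks]\label{thm:peak}
Let $p\ge2$ be even and $N\asymp d^p$.
\begin{enumerate}[a)]
\item If $\Lambda<e_p$, and in particular if $\lambda=0$, then for every $r\in[1,2)$ there are $c,C>0$ such that w.h.p.
\[
cs\le\|\fh-\fs\|_r\le Cs .
\]
\item If $\Lambda\ge e_p$, then $\fh$ is consistent.
\end{enumerate}
\end{theorem}

The failure in a) occurs for every admissible target, even $\fs=0$, and at every width $n\ge N+1$. It is therefore not the peak that appears when the number of parameters matches $N$. The threshold depends neither on the target nor on the ratio $N/d^p$.

\subsection{All Other Sample Sizes \texorpdfstring{$\to$}{to} Consistency without Weight Decay}

\begin{theorem}[valleys]\label{thm:valley}
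Let $p\ge2$ be even and $d^{p-2}\ll N\ll d^p$. Then $\fh$ is consistent for every $\Lambda\ge0$. If $\lambda=0$, then w.h.p.
\begin{equation}\label{eq:cost}
\tfrac12|\theta|^2=\Big(\frac s{e_p}+o(1)\Big)\sqrt{N/d}.
\end{equation}
If moreover $N\ge d^{p-1}\log^2d$, then w.h.p.
\begin{equation}\label{eq:flank}
\|\fh-\fs\|_2^2\ge\Big(1-\frac{e_{p+2}}{e_p}-o(1)\Big)^2s^2\,\frac{p!\,N}{d^p}.
\end{equation}
\end{theorem}
\begin{proof}
Both theorems are proved in Appendix~\ref{sec:proofmain}.
\end{proof}

The bound \eqref{eq:flank} grows linearly in $N$ as the next peak is approached.

\begin{remark}[squared error]
The lower bound in Theorem~\ref{thm:peak} also holds for $r=2$. If $|\fs|\le M$ and predictions are clipped to $[-M-1,M+1]$, then the entire dichotomy holds for the squared error. This follows from the $L^r$ statements by H\"older's inequality.
\end{remark}

\subsection{The Dual Norm}

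Both theorems come from the following description of $h$. Let $z^{\le K}$ denote $z$ with all entries of modulus greater than $K$ set to zero.

\begin{proposition}\label{prop:h}
Let $p\ge2$ be even.
\begin{enumerate}[a)]
\item Let $k\ge2$ and $N\ge d^{k-2}\log^2d$. Let $v=(I-\Pi)\eps$, where the orthogonal projection $\Pi$ depends only on $X$. Then w.h.p.
\[
\max_\vt|\ip v{(\sigma_\vt)_{\ge k}(X)}|\le(e_k+o(1))\sqrt{Nd}.
\]
\item There is $r_0>1$ such that w.h.p., for all $z\in\R^N$,
\[
\Big(\frac1N\sum_i|z_i|^{r_0}\Big)^{1/r_0}\le C\,\frac{h(z)}{\sqrt{Nd}} .
\]
\item If $cd^{p-2}\le N\ll d^p$, there is $K_d\to\infty$ such that w.h.p.\ every $z$ with $h(z)\le e_p\sqrt{Nd}$ satisfies $|z^{\le K_d}|\le(1+o(1))\sqrt N$.
\item If $N\asymp d^p$, then for every $\eta>0$ there is $\delta>0$ such that w.h.p.\ every $z$ with $|z-\eps|_1\le\delta N$ satisfies $h(z)\ge(e_p-\eta)\sqrt{Nd}$.
\end{enumerate}
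\end{proposition}
\begin{proof}
See Appendices~\ref{sec:proofh} and~\ref{sec:family}.
\end{proof}

At $N\asymp d^p$, part c) applies with the index $p+2$ and part d) with the index $p$. The gap between these two constants produces the peak.

\section{Conclusion and Extensions}\label{sec:conclusion}

Every sequence of sample sizes has a subsequence to which one of the two theorems applies. This gives the following answer to questions I and III.

\begin{corollary}[multiple descent]
The minimum-norm interpolating network is consistent if and only if
\[
\min_{p\in\{2,4,6,\dots\}}\big|\log(N/d^p)\big|\longrightarrow\infty .
\]
\end{corollary}

For example, it recovers the target from $d^{3/2}$ samples, fails with $d^2$, succeeds with $d^3$ and fails again with $d^4$. As to question II, weight decay is needed only at the even powers. The choice $\lambda=e_2s\sqrt{Nd}$ removes all peaks, and no smaller constant does.

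There is no peak at the odd powers, although neurons with biases have Hermite components of every degree. A kernel averages over all biases, whereas a trained layer selects them. By Lemma~\ref{le:stair}, bias zero is optimal for fitting noise, and at bias zero the odd components of degree at least three vanish.

\subsection{Open extensions}
\begin{enumerate}[i.]
\item We determine the order of each peak, but not its height as a function of $N/d^p$.
\item We do not know whether the unclipped squared error tends to zero in the valleys.
\item The theorems concern global minimizers. Whether gradient descent shows the same peaks is open.
\item The proofs use Gaussian inputs and Gaussian noise.
\end{enumerate}

\appendix
\section{Proofs}\label{sec:proofs}

Throughout, $d$ is large. We use Gaussian concentration, the Sudakov--Fernique inequality, Dudley's bound, the contraction principle and Gaussian hypercontractivity in their standard forms \cite{LT}. \emph{Polylogarithmic} means bounded by a fixed power of $\log d$.

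\subsection{Proof of Theorems~\ref{thm:peak} and~\ref{thm:valley}}\label{sec:proofmain}

We deduce the theorems from Proposition~\ref{prop:h} and Lemma~\ref{le:tails}, which are proved afterwards. Dividing $y$, $\fs$ and $\lambda$ by $s$, we may assume $s=1$.

\medskip\noindent\emph{Step 0: a priori bounds.}
Let $e=e_p$ in Theorem~\ref{thm:valley} and $e=e_{p+2}$ in Theorem~\ref{thm:peak}. In both cases Proposition~\ref{prop:h}c) holds with the constant $e$. With $z$ from Lemma~\ref{le:cert}, put
\[
H=\max(\lambda,e\sqrt{Nd}),\qquad t=\lambda/H\in[0,1],\qquad\zeta=Hz .
\]
Then $h(\zeta)\le H=O(\sqrt{Nd})$ and
\[
\Delta:=\fh(X)-\fs(X)=\eps-t\zeta .
\]
All estimates below hold w.h.p. Proposition~\ref{prop:h}b) gives
\begin{equation}\label{eq:ui}
\sum_i|\zeta_i|^{r_0}=O(N).
\end{equation}
By H\"older's inequality, $\ip\zeta\eps=O(N)$ and $\ip\zeta{(\fs-g)(X)}=o(N)$. Also $|\ip\zeta{g(X)}|\le HP(g)=o(N)$. Since $\ip\zeta\Delta\le\ip\zeta\eps$, we obtain
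\begin{equation}\label{eq:slack}
\ip\zeta\Delta=HP(\fh)+o(N),\qquad P(\fh)=O(\sqrt{N/d}).
\end{equation}
These relations also give $t|\zeta|^2=\ip\zeta\eps-\ip\zeta\Delta=O(N)$. Hence $|(\fh-g)(X)|=O(\sqrt N)$. Inequality \eqref{eq:T2}, applied to a multiple of $\fh-g$, yields
\begin{equation}\label{eq:bounded}
\|\fh-\fs\|_r=O(1)\qquad\text{for every }r<2 .
\end{equation}
This is the upper bound in Theorem~\ref{thm:peak}a).

Finally, $\|\fs\|_2=o(\sqrt N)$. For $v$ as in Proposition~\ref{prop:h}a), Chebyshev's inequality therefore shows that $\ip v{\fs(X)}$ and $\ip v{\fs_{\ge k}(X)}$ are $o(N)$.

\medskip\noindent\emph{Step 1: alignment.}
We claim that for any vector $v$,
\begin{equation}\label{eq:align}
|v-\eps|=o(\sqrt N)\ \text{ and }\ \ip{v-\zeta}\Delta\le o(N)\quad\Longrightarrow\quad|\zeta-\eps|_1=o(N).
\end{equation}
Write $\Delta=(1-t)\eps+t(\eps-\zeta)$. The hypotheses give
\[
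(1-t)\ip{\eps-\zeta}\eps+\tfrac t2|\eps-\zeta|^2\le o(N).
\]
Let $\zeta'=\zeta^{\le K_d}$. By \eqref{eq:ui} and H\"older's inequality, $|\zeta-\zeta'|_1$ and $\ip{\zeta-\zeta'}\eps$ are $o(N)$. If $t<1$, then $H=e\sqrt{Nd}$, so Proposition~\ref{prop:h}c) gives $|\zeta'|^2\le|\eps|^2+o(N)$. In that case $\ip{\eps-\zeta}\eps\ge\frac12|\eps-\zeta'|^2-o(N)$. Thus, for every $t$,
\[
(1-t)|\eps-\zeta'|^2+t|\eps-\zeta|^2=o(N).
\]
One of $t$ and $1-t$ is at least $\frac12$, and \eqref{eq:align} follows.

\medskip\noindent\emph{Step 2: the consistent cases.}
Consider Theorem~\ref{thm:valley} or Theorem~\ref{thm:peak}b). In both, $H\ge(e_p-o(1))\sqrt{Nd}$. Let $k=\max(p-1,2)$, so that $e_k=e_p$. Let $\Pi$ project onto the vectors $Q(X)$ with $Q$ a polynomial of degree less than $k$. Its rank is $O(d^{k-1})=o(N)$. Hence $v=(I-\Pi)\eps$ satisfies $|v-\eps|=o(\sqrt N)$.

Since $\ip v{\sigma_\vt(X)}=\ip v{(\sigma_\vt)_{\ge k}(X)}$, Proposition~\ref{prop:h}a) gives $h(v)\le(1+o(1))H$. By Step~0,
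\[
\ip v\Delta\le HP(\fh)+o(N)=\ip\zeta\Delta+o(N).
\]
So $|\zeta-\eps|_1=o(N)$. In particular, $z_i\eps_i>0$ for all but $o(N)$ indices.

Apply this to the sample enlarged by an independent point $(x_0,y_0)$. By exchangeability, $\PP[z^+_0\eps_0\le0]\to0$. Let $Y$ be the supremum of $(\fh-\fs)(x_0)$ over the learned functions of the original sample. It is independent of $\eps_0$. If $Y>\eta$ and $0<\eps_0<\eta$, then some learned function has $y_0<\fh(x_0)$, and \eqref{eq:loo} forces $z_0^+\le0$. Therefore
\[
\PP[Y>\eta]\;\PP[0<\eps_0<\eta]\to0\qquad\text{for every }\eta>0.
\]
The infimum is treated symmetrically. Thus $\sup_{\fh}\gamma(|\fh-\fs|>\eta)\to0$ in probability. Together with \eqref{eq:bounded} this proves consistency.

For $\lambda=0$ we have $\Delta=\eps$. By \eqref{eq:ui} and $|\zeta-\eps|_1=o(N)$, we get $\ip\zeta\eps=N+o(N)$. Now \eqref{eq:slack} gives \eqref{eq:cost}.

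\medskip\noindent\emph{Step 3: the polynomial part of the error.}
Let $Q$ be the projection of $\fh-\fs$ onto the polynomials of degree at most $p$. This space has dimension $D=\binom{d+p}p$. Let $\kappa$ be its reproducing kernel. Then
\[
\ip\eps{Q(X)}\le W\|Q\|_2,\qquad W^2=\sum_{i,l}\eps_i\eps_l\,\kappa(x_i,x_l).
\]
We have $\E W^2=ND$. By hypercontractivity, $\operatorname{Var}W^2\le CND^2+2N^2D$. So $W^2=(1+o(1))ND$. Now write $\fh-\fs=Q+\fh_{\ge p+1}-\fs_{\ge p+1}$ and use Proposition~\ref{prop:h}a) with $k=p+1$ and $\Pi=0$. For $N\ge d^{p-1}\log^2d$ this gives
\begin{equation}\label{eq:poly}
\ip\eps\Delta\le(1+o(1))\sqrt{ND}\,\|Q\|_2+e_{p+2}\sqrt{Nd}\,P(\fh)+o(N).
\end{equation}
With $\Delta=\eps$ and \eqref{eq:cost}, this proves \eqref{eq:flank}.

\medskip\noindent\emph{Step 4: the peaks.}
Let $N\asymp d^p$ and $\Lambda<e_p$. By Lemma~\ref{le:stair}c) we can fix $\eta>0$ with $\max(\Lambda,e_{p+2})<e_p-\eta$. Work on the events on which Steps~0, 1 and~3 and Proposition~\ref{prop:h}d) hold.

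We claim that $\|Q\|_2\ge c$ on these events. Otherwise there are outcomes and learned functions with $\|Q\|_2\to0$ along a subsequence. Since $D\asymp N$, \eqref{eq:poly} and \eqref{eq:slack} then give $\ip{\eps-\zeta}\Delta\le o(N)$. By \eqref{eq:align} with $v=\eps$, we get $|\zeta-\eps|_1=o(N)$. Proposition~\ref{prop:h}d) now yields
\[
h(\zeta)\ge(e_p-\eta)\sqrt{Nd}>H,
\]
a contradiction.

By hypercontractivity,
\[
\|Q\|_2^2\le\|Q\|_3\|\fh-\fs\|_{3/2}\le C\|Q\|_2\|\fh-\fs\|_{3/2}.
\]
So $\|\fh-\fs\|_{3/2}\ge c$. Interpolating with \eqref{eq:bounded} for $r=7/4$ gives $\|\fh-\fs\|_1\ge c$. \qed

\subsection{Proof of Lemmas~\ref{le:cert} and~\ref{le:stair}}\label{sec:basic}

\begin{proof}[Proof of Lemma~\ref{le:cert}]
The inputs have distinct first coordinates. Neurons with kinks between these coordinates form a triangular system, so the vectors $\sigma_\vt(X)$ span $\R^N$. The convex hull of $\{\pm\sigma_\vt(X)\}$ is therefore the unit ball of a norm $\|\cdot\|_X$, whose dual norm is $h$.

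We have $\frac12|\theta|^2\ge\sum_k|w_k||(b_k,v_k)|\ge P(\NN_\theta)\ge\|\NN_\theta(X)\|_X$. By Carath\'eodory's theorem and rescaling of each neuron, every vector of values is attained with equality throughout, using $N+1$ neurons. For $\lambda>0$, the vector $\fh(X)$ is thus the unique minimizer of $|y-\cdot|^2+2\lambda\|\cdot\|_X$. Then $z=(y-\fh(X))/\lambda$ is a subgradient of $\|\cdot\|_X$ at $\fh(X)$. For $\lambda=0$, let $z$ be the shortest subgradient at $y$.

Let $\fh^+$ be learned from the enlarged sample, and put $F=\fh^+-\fh$. The two certificates give
\[
\sum_{i\ge0}z_i^+F(x_i)\ge P(\fh^+)-P(\fh)\ge\sum_{i\ge1}z_iF(x_i).
\]
For $i\ge1$ we have $F(x_i)=\lambda(z_i-z_i^+)$. Hence $z_0^+F(x_0)\ge\lambda\sum_{i\ge1}(z_i-z_i^+)^2\ge0$. Since $y_0-\fh(x_0)=F(x_0)+\lambda z_0^+$, we get \eqref{eq:loo}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:stair}]
For admissible $\Gamma$, integration by parts gives
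\[
\int_0^1\xi_\varphi''\Gamma=\sum_ja_j^2m_j,\qquad m_j=j\Gamma(1)+\int_0^1jq^{j-1}(-\Gamma'(q))\,dq .
\]
Since $-\Gamma'$ is non-decreasing, so is $m_j$. Moreover $\Gamma(0)=m_1\le m_j\le j\Gamma(0)$. The functional defining $\Q$ is thus at least $\frac12(\xi_\varphi(1)\Gamma(0)+1/\Gamma(0))$. For $\varphi\ne0$ it follows that $\Q(\varphi)>0$, and that $\Gamma(0)$ is bounded above and below for near-minimizers.

a) We have $\E(G_\varphi(u)-G_\varphi(u'))^2\le\|\varphi'\|_2^2|u-u'|^2$. Hence $\E\max G_\varphi\le\sqrt d\,\|\varphi'\|_2$ by Sudakov--Fernique. The fields can be coupled linearly in $\varphi$, which gives the Lipschitz bound. Truncating $\varphi$ at degree $J$ changes $\Q$ by at most $C\sum_{j>J}ja_j^2$, by the upper bound on $\Gamma(0)$. The convergence now follows from the polynomial case.

b) Let $a_j(b)$, $j\ge0$, be the normalized Hermite coefficients of $\sigma(\cdot+b)$. Gaussian integration by parts and the identity $x\sigma'(x)=\sigma(x)$ give
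\[
a_j'=\sqrt{j+1}\,a_{j+1},\qquad a_j''+ba_j'+(j-1)a_j=0 .
\]
Let $\mathcal LU=U''+bU'-2U$. Then $\mathcal L(a_j^2)=2(j+1)a_{j+1}^2-2ja_j^2$. Direct computation shows that $\mathcal L$ annihilates both $\|\sigma(\cdot+b)\|_2^2$ and $V(b)=1+b^2$. The tail sum $U_k=\sum_{j\ge k}a_j^2$ therefore satisfies $\mathcal LU_k=-2ka_k^2$, and
\[
\big(\exp(b^2/2)\,(U_k'V-U_kV')\big)'=-2ka_k^2\,V\exp(b^2/2)\le0 .
\]
For $k\ge2$ the function $U_k$ is even, because $\sigma(x)-\sigma(-x)$ is linear. Hence $U_k(b)/(1+b^2)\le U_k(0)$ for all $k\ge2$. As $m_j$ is non-decreasing, summation by parts proves b).

c) The coefficient $a_j(0)$ vanishes for odd $j\ge3$ and is nonzero for even $j$. So $e_{p+1}=e_{p+2}$. Deleting the degree $p$ lowers the functional by at least $\frac12a_p(0)^2\Gamma(0)$, whence $e_p>e_{p+1}$.

For $\varphi=\sigma_{\ge2}$ we have $\xi_\varphi''(q)=(2\pi)^{-1}(1-q^2)^{-1/2}$. The integrand defining $\Q$ is at least $2(\xi_\varphi'')^{1/2}$. The admissible functions $\Gamma=(\xi_\varphi'')^{-1/2}+\eta$ attain this bound as $\eta\downarrow0$.
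\end{proof}

\subsection{Auxiliary estimates for the sample}

\begin{lemma}[regular sample]\label{le:sample}
For every fixed $j\ge2$, the following hold w.h.p.
\begin{enumerate}[a)]
\item $0.9d\le|x_i|^2\le1.1d$ and $|\ip{x_i}{x_l}|\le\sqrt d\log d$ for all $i\ne l$.
\item $\sum_i|\ip\vt{\tilde x_i}|^j\,\mathbf 1\{|\ip\vt{\tilde x_i}|>\log d\}\le Cd^{j/2}$ for all $\vt\in\Sp^d$.
\item $\sum_i\min(|\ip\vt{\tilde x_i}|,\log d)^j\le CN$ for all $\vt\in\Sp^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part a) is a union bound. By another union bound, for every $J\ne\emptyset$ the matrix with rows $(\tilde x_i)_{i\in J}$ has squared operator norm at most $C(d+|J|\log N)$. Let $T$ be the sum in b) for $j=2$, and let $J$ be its index set. Then $|J|\le T/\log^2d$, so $T\le Cd+o(1)T$. This gives b) for $j=2$, and hence for $j\ge2$. Part c) is Hoeffding's inequality on a $d^{-C}$-net, using $N\ge d^{1+\delta_0}$.
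\end{proof}

\begin{lemma}[transfer of tails]\label{le:tails}
Let $j\ge2$, and let $\varphi:\R\to\R$ satisfy $|\varphi(a)-\varphi(a')|\le C|a-a'|(1+|a|+|a'|)^{j-1}$. W.h.p., every function $f(x)=\int\varphi(\ip\vt{\tilde x})\,\nu(d\vt)$, with $\nu$ a signed measure on $\Sp^d$ of total variation at most $2$, satisfies
\begin{equation}\label{eq:T1}
\sum_{i\in J}|f(x_i)|\le CN\Big(\frac{|J|}N\Big)^{1/4}\big(\|f\|_2+\sqrt{d/N}\big)+Cd^{j/2}\qquad\text{for all }J .
\end{equation}
If $j=2$, then for each fixed $r<2$ also
\begin{equation}\label{eq:T2}
\|f\|_r\le C\big(|f(X)|/\sqrt N+\sqrt{d/N}\big).
\end{equation}
\end{lemma}
\begin{proof}
By scaling, take total variation $1$. Let $\hat\gamma$ be the empirical measure of $X$, put $\delta_N=\sqrt{d/N}$, and fix $r'\in(1,2)$.

Choose $2^{-k}$-nets of $\Sp^d$ of size at most $\exp(Ckd)$, and let $\vt^k$ be a nearest point to $\vt$ in the $k$th net. By telescoping, $f$ is the mean of the random function
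\[
F(x)=\pm2^k\big(\varphi(\ip{\vt^k}{\tilde x})-\varphi(\ip{\vt^{k-1}}{\tilde x})\big).
\]
Here $\vt$ and the sign are drawn from $\nu$, the level $k\ge1$ has probability $2^{-k}$, and the second term is omitted for $k=1$. There are at most $\exp(Ckd)$ functions of level $k$. Each is bounded by $C(1+\max_{l\le3}|\ip{\vt_l}{\tilde x}|)^j$ for three unit vectors $\vt_l$.

Let $\bar F$ be $F$ times the indicator that this maximum is at most $\log d$, and let $\bar f$ be the mean of $\bar F$. By Lemma~\ref{le:sample}, every fixed moment of $\bar F$ is bounded under $\gamma$ and under $\hat\gamma$, and
\begin{equation}\label{eq:bar}
|f(X)-\bar f(X)|_1\le Cd^{j/2},\qquad\|f-\bar f\|_2\le1/N,\qquad|\bar f|\le L:=C\log^jd .
\end{equation}

Let $t\le L$ range over $\{\delta_N2^i:i\ge0\}$. Let $F_m$ be any average of functions $\bar F$ of levels $k_1,\dots,k_m$. By Chernoff's bound, the inequality
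\begin{equation}\label{eq:chernoff}
\hat\gamma(|F_m|\ge2t)\le2\gamma(|F_m|\ge2t)+C'\frac dN\sum_lk_l
\end{equation}
fails with probability at most $\exp(-cC'd\sum_lk_l)$. The same is true with $\gamma$ and $\hat\gamma$ exchanged. For large $C'$, a union bound shows that w.h.p.\ both inequalities hold for all $m$, $F_m$ and $t$.

Given $f$ and $t$, let $F_m$ be the average of $m=\lceil(\delta_N/t)^{r'}N/d\rceil$ independent copies of $\bar F$. The number being rounded is at least $1$, since $t\le L$. So the last term of \eqref{eq:chernoff} has mean $O((\delta_N/t)^{r'})$. Also $mt^2\ge(t/\delta_N)^{2-r'}$. Apply the Marcinkiewicz--Zygmund inequality with exponent $2r'/(2-r')$. It shows that the set $\{|F_m-\bar f|>t\}$ has expected measure $O((\delta_N/t)^{r'})$, under $\gamma$ and under $\hat\gamma$. Averaging \eqref{eq:chernoff} gives
\begin{equation}\label{eq:transfer}
\hat\gamma(|\bar f|\ge3t)\le2\gamma(|\bar f|\ge t)+C(\delta_N/t)^{r'},
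\end{equation}
and the same with $\gamma$ and $\hat\gamma$ exchanged.

For \eqref{eq:T1}, take $r'=3/2$. Markov's inequality and integration of \eqref{eq:transfer} give $\|\bar f\|_{L^{4/3}(\hat\gamma)}\le C(\|f\|_2+\delta_N)$. Now use H\"older's inequality and \eqref{eq:bar}.

For \eqref{eq:T2}, take $r'>r$. By \eqref{eq:bar},
\[
\hat\gamma(|\bar f|\ge t)\le\Big(\frac{2|f(X)|}{t\sqrt N}\Big)^{r'}+\frac{C\delta_N^2}t .
\]
For $t\le L$ we have $\delta_N^2/t\le(\delta_N/t)^{r'}$. Integrating the exchanged form of \eqref{eq:transfer} finishes the proof.
\end{proof}

\begin{lemma}[rough bound]\label{le:rough}
There is a polylogarithmic $L\ge1$ such that w.h.p., for all $z$ and $J$,
\[
|z|_\infty\le2h(z),\qquad\sum_{i\in J}|z_i|\le L\big(1+\sqrt{|J|/d}\big)h(z).
\]
\end{lemma}
\begin{proof}
Assume Lemma~\ref{le:sample}a). The neuron $\sigma(\ip{x_i}x/|x_i|-\sqrt d/2)$ vanishes at all inputs except $x_i$, where it is at least $0.4\sqrt d$. Its parameter has norm at most $0.6\sqrt d$. This gives the first bound.

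Fix $j$ with $N^2(\log d/\sqrt d)^j\to0$. The matrices with entries $(\ip{x_i}{x_l}/d)^j$ and $(\ip{x_i}{x_l}/d)^{j+1}$ then have diagonal entries of order one. Their off-diagonal entries have absolute sum $o(1)$. Let $\omega\in\mathbb C^d$ have independent circular Gaussian entries of variance $1/d$. Then
\[
\E_\omega\big[(\omega\cdot x)^j\,\overline{(\omega\cdot x')}{}^{\,j}\big]=j!\,(\ip x{x'}/d)^j .
\]
Put $V=(j!\,d)^{-1}\sum_{l\in J}\sgn(z_l)\,\overline{(\omega\cdot x_l)}{}^{\,j}\,x_l$. It follows that
\begin{equation}\label{eq:harm}
\E_\omega\sum_iz_i(\omega\cdot x_i)^j(V\cdot x_i)\ge c\sum_{i\in J}|z_i|-h(z),
\end{equation}
and that $\E_\omega|V\cdot x|^2\le C\sum_{l\in J}(\ip{x_l}x/d)^2$ for every $x\in\R^d$.

By hypercontractivity there is a polylogarithmic $L'$ such that, outside an event of $\omega$-probability $\exp(-c\log^2d)$,
\[
|\omega|,\ |\omega\cdot x_i|\le L'\qquad\text{and}\qquad|V|,\ |V\cdot x_i|\le L'\big(1+\sqrt{|J|/d}\big)\qquad\text{for all }i.
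\]
The exceptional event contributes at most $h(z)$ to \eqref{eq:harm}, by the first bound.

For $|a|\le1$,
\[
a^{j+1}=j(j+1)\int_0^1b^{j-1}\big(\sigma(a-b)+(-1)^{j+1}\sigma(-a-b)\big)db .
\]
So $|\sum_iz_i\ip u{x_i}^{j+1}|\le Ch(z)$ whenever $|u|\le1$ and $\max_i|\ip u{x_i}|\le1$. By polarization, the same holds for products of $j+1$ such linear forms. Split $\omega$ and $V$ into real and imaginary parts. The left side of \eqref{eq:harm} is then at most $C(L')^{j+1}(1+\sqrt{|J|/d})h(z)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:h}}\label{sec:proofh}

\begin{proof}[Proof of a)]
Write $\vt=(\sin\alpha,u\cos\alpha)$ with $|\alpha|\le\pi/2$ and $u\in\Sp^{d-1}$. Then $(\sigma_\vt)_{\ge k}(x)=\varphi_\alpha(\ip ux)$, where $\varphi_\alpha$ is a ReLU minus a polynomial of degree less than $k$ whose coefficients are Lipschitz in $\alpha$.

Let $\bar\varphi_\alpha$ be $\varphi_\alpha$ with its argument clipped to $[-\log d,\log d]$. W.h.p.\ $|v|_\infty\le C\sqrt{\log d}$. By Lemma~\ref{le:sample}b), clipping changes the quantity in question by at most
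\[
C\sqrt{\log d}\;d^{\max(k-1,2)/2}=o(\sqrt{Nd}).
\]
We may also restrict $(\alpha,u)$ to a product of $d^{-C}$-nets, which has $\exp(O(d\log d))$ points.

Given $X$, the process $Z(\alpha,u)=N^{-1/2}\sum_iv_i\bar\varphi_\alpha(\ip u{x_i})$ is Gaussian. Since $I-\Pi$ is a contraction, its variances and squared increments are at most the corresponding empirical mean squares. By Hoeffding's inequality, w.h.p.\ these exceed those of the Gaussian field $G$ with covariance $\E\,\varphi_\alpha(\ip ux)\varphi_{\alpha'}(\ip{u'}x)$ by at most $d^{-c}$, uniformly on the net. Compare $Z$ with $G$ plus independent noise of variance $d^{-c}$ at each net point. Sudakov--Fernique gives $\E[\max Z\mid X]\le\E\max G+o(\sqrt d)$.

There are only polynomially many values of $\alpha$. So Gaussian concentration gives $\E\max G\le\max_\alpha\E\max G_{\varphi_\alpha}+C\sqrt{\log d}$. The map $\alpha\mapsto\varphi_\alpha'$ is continuous in $L^2$, so the convergence in Lemma~\ref{le:stair}a) is uniform in $\alpha$. By Lemma~\ref{le:stair}b), $\E\max G\le(e_k+o(1))\sqrt d$. Concentration of $\max Z$ and $\max(-Z)$ completes the proof.
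\end{proof}

The lower bounds all come from the next lemma, which is proved in Appendix~\ref{sec:family}.

\begin{lemma}[finite families]\label{le:family}
Let $p\ge2$ be even, $N=O(d^p)$ and $\eta>0$. There is $c_*>0$ with the following property. Let $\ZZ\subset\R^N$ be a deterministic finite set with entries bounded by a fixed power of $d$. Let $K\ge1$ and put
\[
\ell=\log|\ZZ|+d^{p-2}\log^2d,\qquad A=K^4\ell/N .
\]
Suppose that $K$ and $A$ are polylogarithmic and that $(A+A^{2p})N/d^p\le c_*$. Then w.h.p.
\[
h(z)\ge(e_p-\eta)\sqrt d\,|z^{\le K}|\qquad\text{for all }z\in\ZZ\text{ with }|z^{\le K}|\ge\eta\sqrt N .
\]
\end{lemma}

\begin{proof}[Proof of b), c) and d)]
We first reduce to lattice points. Round each entry of $z$, independently and without bias, to one of its two neighbors in $\delta\Z$. By symmetrization and contraction, the rounded vector $z'$ has $\E h(z'-z)\le C\delta(\sum_i|\tilde x_i|^2)^{1/2}$. Also $\E|z'|_1=|z|_1$. So, under Lemma~\ref{le:sample}a), every $z$ has a rounding $z'\in\delta\Z^N$ with
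\begin{equation}\label{eq:round}
|z'-z|_\infty\le\delta,\qquad h(z'-z)\le C\delta\sqrt{Nd},\qquad|z'|_1\le3|z|_1 .
\end{equation}
The number of points of $\delta\Z^N$ with $\ell_1$ norm at most $\delta M$ is at most $\binom{2N+M}M$.

b) Normalize $h(z)=\sqrt{Nd}$, and let $n_T=\#\{i:|z_i|>T\}$. Lemma~\ref{le:rough} gives $Tn_T\le L(\sqrt{Nd}+\sqrt{Nn_T})$. Hence
\[
n_T/N\le4L^2/T^2+2L\sqrt{d/N}/T,\qquad n_T=0\ \text{ for }T\ge2\sqrt{Nd}.
\]
Choose $r_0\in(1,3/2]$ so close to $1$ that $L\sqrt{d/N}(Nd)^{(r_0-1)/2}\to0$. Integration shows that the entries larger than $L^4$ contribute $O(N)$ to $\sum_i|z_i|^{r_0}$.

It remains to show $|z^{\le L^4}|=O(\sqrt N)$. Round with $\delta=1$ and take $K=L^4+1$. The roundings lie in a fixed set $\ZZ$ with $\log|\ZZ|=O(N\log d)$. For a large constant $C_1$, let $p'$ be the even integer with
\[
d^{p'-2}<N\log^{C_1}d\le d^{p'} .
\]
It takes finitely many values, which we treat separately. For the index $p'$, the quantity $A$ is polylogarithmic. If $N\ge d^{p'-2}$, then $A\le2K^4\log^2d$, and $(A+A^{2p'})N/d^{p'}\to0$ for large $C_1$. Otherwise this limit holds because $N/d^{p'}\le d^{-2}$. Lemma~\ref{le:family} with $\eta=e_{p'}/2$, together with \eqref{eq:round}, gives the claim.

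c) Fix $K$ and $\eta$, and round with $\delta=\eta$. By b), $h(z)\le e_p\sqrt{Nd}$ implies $|z|_1=O(N)$. So the roundings lie in a fixed set $\ZZ$ with $\log|\ZZ|=O(N)$. Use the cutoff $K+1$. Then $A=O(1+d^{p-2}\log^2d/N)$, and $(A+A^{2p})N/d^p\to0$. Lemma~\ref{le:family} and \eqref{eq:round} give $|z^{\le K}|\le(1+C\eta)\sqrt N$. Let $K\to\infty$ and $\eta\to0$ slowly.

d) Condition on $\eps$, which is independent of $X$. Round $z-\eps$ with mesh $\sqrt\delta$ and add $\eps$ back. The result $z'$ satisfies $|z'-\eps|_1\le3\delta N$ and $h(z'-z)\le C\sqrt{\delta Nd}$. It lies in a set $\ZZ$ that depends only on $\eps$, and $N^{-1}\log|\ZZ|$ tends to $0$ with $\delta$.

Choose a constant $K$ large and then $\delta$ small. By the law of large numbers, w.h.p.\ every such $z'$ has $|(z')^{\le K}|\ge(1-\eta)\sqrt N$. Since $N\asymp d^p$, the condition on $A$ holds for small $\delta$. Lemma~\ref{le:family} gives $h(z)\ge(e_p-C\eta-C\sqrt\delta)\sqrt{Nd}$, which suffices.
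\end{proof}

\subsection{Proof of Lemma~\ref{le:family}}\label{sec:family}

We construct a mixture of nearly optimal neurons whose value barely changes when the inputs are moved. Gaussian concentration then gives a failure probability small enough for a union bound. It suffices to prove the lemma for small $\eta$, with $e_p-C\eta$ in the conclusion for an absolute constant $C$.

Let $\psi$ be the convolution of $\frac12|\cdot|=\frac12(\sigma(\cdot)+\sigma(-\,\cdot))$ with a smooth even probability density of small support, and put $\varphi=\psi_{\ge p}$. By Lemma~\ref{le:stair}a), the support can be chosen so small that
\begin{equation}\label{eq:psi}
\Q(\varphi)\ge e_p-\eta,\qquad\max_{u\in\Sp^{d-1}}\Big|\sum_iz_i\psi(\ip u{x_i})\Big|\le(1+\eta)h(z).
\end{equation}
All derivatives of $\psi$ of order at least one are bounded, and $\psi-\varphi$ is an even polynomial of degree at most $p-2$.

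Fix $I\subset\{1,\dots,N\}$ and a unit vector $a\in\R^I$ with $|a|_\infty\le K/(\eta\sqrt N)$. Until the final union bound, $X$ denotes $(x_i)_{i\in I}$. All estimates are uniform in $I$ and $a$. Let $\mu_0$ be the uniform probability measure on $\Sp^{d-1}$, and put
\[
B_X(u)=\sum_{i\in I}a_i\varphi(\ip u{x_i}).
\]

\begin{definition}[resampled Gibbs measure]
Let $\beta>0$ and $\rho\in(0,1)$. Let $\chi\in C_c^\infty(\R)$ be even with $\chi=\chi_{\ge p}$. Put $\tau_i=\beta\sqrt d\,a_i$ and
\[
\nu_X(du)=\frac1{Z_X}\exp\Big(\sum_i\tau_i\chi(\ip u{x_i})\Big)\mu_0(du),
\]
where $Z_X$ is the normalizing constant. Let $X^t$ arise from $X$ by keeping each point independently with probability $t$ and resampling it otherwise. Define $\mu_X=\E[\nu_{X^\rho}\mid X]$.
\end{definition}

Such $\chi$ can be chosen arbitrarily close to $\varphi$ in $L^2$, because only finitely many linear constraints are imposed. We have $\sum_i\tau_i^2=\beta^2d$ and $\tau:=\max_i|\tau_i|\le CK\sqrt{d/N}\to0$. For $p\ge4$ we also have $d\tau^4\to0$, since $N\ge\ell/A\ge d^2/A$.

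Let $\nu$ be the Gibbs measure with the point $i$ omitted. The density of $\nu_X$ with respect to $\nu$ is $D_u(x_i)$, where
\begin{equation}\label{eq:D}
D_u(x)=\frac{\exp(\tau_i\chi(\ip ux))}{\int\exp(\tau_i\chi(\ip vx))\,\nu(dv)}=1+O(|\tau_i|).
\end{equation}

\begin{lemma}[energy]\label{le:energy}
There are $\beta$, $\chi$ and $\rho$, independent of $d$, such that $\E\int B_X\,d\mu_X\ge(e_p-2\eta)\sqrt d$.
\end{lemma}
\begin{proof}
A cap of radius $\delta$ has $\mu_0$-measure at least $(\delta/3)^d$. By Dudley's bound, the largest oscillation of $G_\varphi$ over such caps has mean at most $C\delta\sqrt{d\log(3/\delta)}$. Choose $\delta$ small and then $\beta$ large. Lemma~\ref{le:stair}a) gives
\[
\E\log\int\exp(\beta\sqrt d\,G_\varphi)\,d\mu_0\ge\beta d\,(\Q(\varphi)-\eta/4).
\]

Write $\beta\sqrt d\,G_\varphi$ as $\sum_i\tau_iG_i$ with independent copies $G_i$. Replace the $G_i$ by $\chi(\ip\cdot{x_i})$ one at a time. Let $Y$ be either field, with covariance $\xi$. For any probability measure $\nu$ independent of $Y$,
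\[
\E_Y\log\int\exp(\tau_iY)\,d\nu=\frac{\tau_i^2}2\Big(\xi(1)-\iint\xi(\ip u{u'})\,d\nu\,d\nu\Big)+O(|\tau_i|^3).
\]
Indeed, the third derivative at $t$ is bounded by $6\int|Y|^3\exp(tY)\,d\nu\int\exp(-tY)\,d\nu$, which has bounded mean. Therefore
\[
\E\log Z_X\ge\beta d\,\big(\Q(\varphi)-\eta/4-C\beta\|\chi-\varphi\|_2-o(1)\big).
\]
By Jensen's inequality, $\int\sum_i\tau_i\chi(\ip u{x_i})\,d\nu_X\ge\log Z_X$.

Expanding \eqref{eq:D} to first order gives
\[
\Big|\E\int(\varphi-\chi)(\ip u{x_i})\,d\nu_X\Big|\le2|\tau_i|\,\|\chi\|_2\|\varphi-\chi\|_2+O(\tau_i^2).
\]
If $\chi$ is close enough to $\varphi$, it follows that $\E\int B_X\,d\nu_X\ge(\Q(\varphi)-\eta/2)\sqrt d$. Finally, $\E[B_X\mid X^\rho]=\rho B_{X^\rho}$, so $\E\int B_X\,d\mu_X=\rho\,\E\int B_X\,d\nu_X$. Take $\rho$ close to $1$.
\end{proof}

From now on, constants may depend on $\eta$, $\beta$, $\chi$ and $\rho$. Let $\E_t$ denote the expectation over the overlap $q=\ip u{u'}$, where $(u,u')$ is drawn from $\nu_X\otimes\nu_{X^t}$ and $(X,X^t)$ is averaged as well. Under $\E_0$, the points $u$ and $u'$ are independent and uniform. Moreover,
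\[
\E\iint k(\ip u{u'})\,d\mu_X\,d\mu_X=\E_{\rho^2}k(q).
\]

\begin{lemma}[chaos]\label{le:chaos}
\leavevmode
\begin{enumerate}[a)]
\item If $|k(q)|\le\bar k(|q|)$ with $\bar k$ bounded and non-decreasing, then
\[
\Big|\frac{\partial}{\partial t}\E_tk(q)\Big|\le Cd\;\E_t\big[\bar k(|q|)\,(q^p+\tau^2q^2)\big].
\]
\item There is $\alpha\in(0,1]$ such that $\E_tq^{2m}\le(Cm/d)^{\alpha m}$ for all integers $m\ge1$ and all $t\le\rho^2$. For $p\ge4$ one can take $\alpha=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) The derivative is the sum over $i$ of the difference between keeping and resampling $x_i$. Let $\nu$ and $\nu'$ be the two Gibbs measures with the point $i$ omitted, and let $D,D'$ be as in \eqref{eq:D}. The $i$th term is
\[
\E\iint k(\ip u{u'})\,\Cov_x\big(D_u(x),D'_{u'}(x)\big)\,\nu(du)\,\nu'(du').
\]
Let $x$ and $x^{(\varrho)}$ be standard Gaussian vectors with correlation $\varrho$. Taylor's formula in $\varrho$ expresses the covariance as
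\begin{equation}\label{eq:cov}
\sum_{l=1}^{p-1}\frac{\ip{\E\nabla^lD_u}{\E\nabla^lD'_{u'}}}{l!}+\int_0^1\frac{(1-\varrho)^{p-1}}{(p-1)!}\,\E\ip{\nabla^pD_u(x)}{\nabla^pD'_{u'}(x^{(\varrho)})}\,d\varrho .
\end{equation}

Say that a tensor has \emph{size} $b$ if it is an integral of $v_1\otimes\dots\otimes v_l$ against a signed measure whose variation has all $l$ marginals bounded by $b(\delta_u+\nu)$. Sizes add under sums, are preserved by averaging, and multiply up to a factor $2$ under tensor products. Define sizes for the primed system in the same way. By the arithmetic-geometric mean inequality, tensors of order $l$ and sizes $b,b'$ have inner product at most
\[
bb'\iint|\ip v{v'}|^l\,d(\delta_u+\nu)(v)\,d(\delta_{u'}+\nu')(v').
\]
By the product and chain rules, for $1\le l\le p$,
\[
\nabla^lD_u(x)=\tau_i\Big(\chi^{(l)}(\ip ux)u^{\otimes l}-\int\chi^{(l)}(\ip vx)v^{\otimes l}\,\nu(dv)\Big)+\big(\text{size }O(\tau_i^2)\big).
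\]
The first term has mean zero for $l<p$, because $\chi=\chi_{\ge p}$. Also $\E\nabla D_u=0$, because $D_u$ is even. With $w(q)=q^p+\tau^2q^2$, the absolute value of \eqref{eq:cov} is thus at most
\[
C\tau_i^2\iint w(\ip v{v'})\,d(\delta_u+\nu)(v)\,d(\delta_{u'}+\nu')(v').
\]
After integration over $u$ and $u'$, each of the four overlaps $\tilde q$ that occur here has the same law as $q$. By monotonicity,
\[
\bar k(|q|)w(\tilde q)\le\bar k(|q|)w(q)+\bar k(|\tilde q|)w(\tilde q).
\]
Restoring the point $i$ costs a constant factor, by \eqref{eq:D}. Summing over $i$ proves a).

b) Since $w(q)\le2q^2$, part a) gives $C_2\ge1$ such that $\E_t\exp((\frac14-C_2t)dq^2)$ is non-increasing for $t\le t_0:=1/(8C_2)$. At $t=0$ it is at most $\sqrt2$. Hence
\begin{equation}\label{eq:subg}
M_m(t):=\E_tq^{2m}\le(Cm/d)^m\qquad\text{for all }m\ge1
\end{equation}
holds at $t=t_0$.

We have $M_m(t)=\E\ip{\Phi(X)}{\Phi(X^t)}$ for $\Phi(X)=\int u^{\otimes2m}d\nu_X$. By the Hoeffding decomposition, $M_m$ is a polynomial in $t$ with nonnegative coefficients of sum at most $1$. So $M_m$ is non-decreasing, and Jensen's inequality gives
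\begin{equation}\label{eq:interp}
M_m(t^\alpha)\le M_m(t)^\alpha\qquad\text{for }0<\alpha\le1 .
\end{equation}
This proves the first assertion.

Let $p\ge4$. We show that \eqref{eq:subg} at $t$ implies \eqref{eq:subg} at $t^{3/4}$, with a larger constant. Finitely many such steps then reach $\rho^2$. We may assume $m\le d$. We have $w(q)\le2q^4+\tau^4$ and
\[
q^{2m+4}\le\frac md\,q^{2m}+\Big(\frac dm\Big)^{m/2}q^{4m+4}.
\]
On $[0,t^{3/4}]$, \eqref{eq:interp} gives $M_{2m+2}\le(Cm/d)^{3(m+1)/2}$. Since $d\tau^4\le1$, part a) yields
\[
M_m'\le CmM_m+C^m\,d\,(m/d)^{m+3/2}\le CmM_m+(Cm/d)^m
\]
on this interval. As $M_m(0)\le(2m/d)^m$, Gr\"onwall's inequality completes the step.
\end{proof}

For $p\ge4$, let $\G$ be the set of samples $(x_i)_{i\in I}$ that satisfy \eqref{eq:T1} for our $\varphi$, with $j=p-2$ and all $J\subset I$. For $p=2$, let $\G$ contain all samples. The set $\G$ is closed and invariant under rotations of $\R^d$. By Lemma~\ref{le:tails}, w.h.p.\ $(x_i)_{i\in I}\in\G$ for all $I$ simultaneously.

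\begin{lemma}[robust witness]\label{le:witness}
If $c_*$ is small enough, then with probability at least $d^{-C}$ over $X$ there is a probability measure $\mu$ on $\Sp^{d-1}$ such that
\[
\int B_{X'}\,d(\mu-\mu_0)\ge(e_p-5\eta)\sqrt d\qquad\text{for all }X'\in\G\text{ with }\sum_i|x_i'-x_i|^2\le16\ell .
\]
\end{lemma}
\begin{proof}[Proof for $p=2$]
Here $\varphi$ is Lipschitz. Let $T=\{u:B_X(u)\ge(e_2-3\eta)\sqrt d\}$. The second moment of $\max|B_X|$ is polynomially bounded. So Lemma~\ref{le:energy} and Cauchy--Schwarz show that $\mu_X(T)\ge d^{-C}$ with probability at least $d^{-C}$.

For small fixed $\delta$, the following hold except with exponentially small probability.
\begin{itemize}
\item $|B_X(u)-B_X(u')|\le\eta\sqrt d$ whenever $|u-u'|\le8\delta$. This is Dudley's bound.
\item $\int B_X\,d\mu_0\le1$. This function of $X$ is centered and $Cd^{-1/2}$-Lipschitz.
\item $\iint\ip u{u'}^{2m}d\mu_X\,d\mu_X\le4^m\delta^{4m}$ for $m=\lceil c_1d\rceil$, with $c_1=c_1(\delta)$ small. This is Lemma~\ref{le:chaos}b) and Markov's inequality.
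\end{itemize}
For any probability measure $\mu$, unit vector $v$ and integer $m$, Cauchy--Schwarz for tensors gives
\begin{equation}\label{eq:tensor}
\int\ip uv^{2m}d\mu\le\Big(\iint\ip u{u'}^{2m}d\mu\,d\mu\Big)^{1/2}.
\end{equation}
Hence $\mu_X(|\ip uv|\ge2\delta)\le2^{-m}$. Take a subspace of dimension at most $m/3$ and a $\frac12$-net of its unit sphere. The points whose projection onto this subspace has length at least $4\delta$ have $\mu_X$-measure at most $5^{m/3}2^{-m}$. This is less than $\mu_X(T)$.

We can therefore pick points of $T$ one after another and orthonormalize them, moving each by at most $8\delta$. This gives $k=\lfloor m/3\rfloor$ orthonormal vectors at which $B_X\ge(e_2-4\eta)\sqrt d$. Let $\mu$ be uniform on them. By orthonormality, $X'\mapsto\int B_{X'}\,d(\mu-\mu_0)$ is $Ck^{-1/2}$-Lipschitz. Since $\ell\le AN\le c_*d^2$, the claim follows for small $c_*$.
\end{proof}

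\begin{proof}[Proof for $p\ge4$]
Take $\mu=\mu_X$ and $f(x)=\int\varphi(\ip ux)\,d(\mu_X-\mu_0)$. The quantity to be bounded is $\sum_ia_if(x_i')$.

\emph{Derivatives at a fresh point.} For each fixed $l\ge0$, we have $\E\|\nabla^lf\|_2^2=\E_{\rho^2}k_l(q)-\E_0k_l(q)$, where $k_l(q)=q^l\xi_\varphi^{(l)}(q)$. Since $|k_l(q)|\le Cq^p$, Lemma~\ref{le:chaos} gives
\begin{equation}\label{eq:small}
\E\|\nabla^lf\|_2^2\le C\big(d^{1-p}+\tau^2d^{-p/2}\big).
\end{equation}

\emph{The value at $X$.} Let $\mu^i$ and $f^i$ be defined like $\mu_X$ and $f$, with $x_i$ replaced by an independent copy. They are independent of $x_i$ and have the same laws as $\mu_X$ and $f$. By \eqref{eq:D}, $d\mu_X/d\mu^i=1+O(|\tau_i|)$. Since $N=O(d^p)$, \eqref{eq:small} gives $N\E\|f\|_2^2\le Cd$, and
\[
\E\sum_if(x_i)^2\le2N\E\|f\|_2^2+C\sum_i\tau_i^2\le Cd .
\]
So $\sum_ia_if(x_i)$ has second moment at most $Cd$. Its mean is at least $(e_p-2\eta)\sqrt d$ by Lemma~\ref{le:energy}. It therefore exceeds $(e_p-3\eta)\sqrt d$ with probability at least some constant $c_2>0$.

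\emph{Points that move little.} Let $R^2=A/\delta$, with $\delta$ chosen below, and put $O_i=\sup_{|v|\le R}|f(x_i+v)-f(x_i)|$. Expand $f^i$ about $x_i$ to order $2p-1$. Since $\varphi^{(2p)}$ is bounded,
\begin{align*}
O_i\le{}&\sum_{l=1}^{2p-1}R^l|\nabla^lf^i(x_i)|+C\sup_{|v|\le R}\int\ip uv^{2p}\,d(\mu^i+\mu_0)\\
&+C\tau\sup_{|v|\le R}\int|\ip uv|\,(1+R+|\ip u{x_i}|)^p\,d\mu^i .
\end{align*}
The last term accounts for $f-f^i$. The first term is controlled by \eqref{eq:small}. By \eqref{eq:tensor} and Lemma~\ref{le:chaos}b), the second has mean at most $CR^{2p}d^{-p/2}$. The same tools and Cauchy--Schwarz bound the mean of the third by $C\tau R(1+R)^pd^{-1/4}$. Since $|a|_1\le\sqrt N$,
\begin{equation}\label{eq:near}
\E\sum_i|a_i|O_i\le C\sqrt d\,(R+R^{2p})\big(\sqrt{N/d^p}+Kd^{-1/4}\big).
\end{equation}

\emph{Points that move far.} The set $J=\{i:|x_i'-x_i|>R\}$ has at most $16\ell/R^2=16\delta N/K^4$ elements. If $X,X'\in\G$, then \eqref{eq:T1} gives
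\begin{equation}\label{eq:far}
\sum_{i\in J}|a_i|\big(|f(x_i)|+|f(x_i')|\big)\le C\delta^{1/4}\big(\sqrt N\|f\|_2+\sqrt d\big)+CK\sqrt{d^{p-2}/N}.
\end{equation}
The right side does not depend on $X'$. Its mean is at most $C\delta^{1/4}\sqrt d+C\sqrt A$.

Choose $\delta$ and then $c_*$ so small that this mean and \eqref{eq:near} add up to at most $c_2\eta\sqrt d/2$. Apply Markov's inequality and recall that $\PP[X\in\G]\to1$. With probability at least $c_2/2-o(1)$, we get $\sum_ia_if(x_i')\ge(e_p-4\eta)\sqrt d$ for all admissible $X'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:family}]
Let $S$ be a deterministic continuous function on $\Sp^{d-1}$, bounded by a fixed power of $d$. Consider the bad set
\[
\mathcal B=\Big\{X'\in\G:\ \max(B_{X'}+S)-\int(B_{X'}+S)\,d\mu_0\le(e_p-6\eta)\sqrt d\Big\}.
\]
Let $X$ have a witness $\mu$ as in Lemma~\ref{le:witness}, and let $U$ be an independent Haar rotation. The image of $\mu$ under $U$ is a witness for $UX$. The variable $\int S(Uu)\,d(\mu-\mu_0)$ is centered and polynomially bounded, so it is at least $-1$ with probability at least $d^{-C}$. When this happens, $\dist(UX,\mathcal B)\ge4\sqrt\ell$.

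Since $UX$ has the law of $X$, we get $\PP[\dist(X,\mathcal B)\ge4\sqrt\ell]\ge d^{-C}$. For a standard Gaussian vector, $\PP[X\in\mathcal B]\,\PP[\dist(X,\mathcal B)\ge t]\le\exp(-t^2/4)$ \cite{Mau}. As $\ell\ge\log^2d$, it follows that
\begin{equation}\label{eq:tail}
\PP[X\in\mathcal B]\le\exp(-3\ell).
\end{equation}

Now return to the full sample. For $z\in\ZZ$ with $|z^{\le K}|\ge\eta\sqrt N$, let $I=\{i:|z_i|\le K\}$ and $a=z^{\le K}/|z^{\le K}|$. Then
\[
\frac1{|z^{\le K}|}\sum_{i=1}^Nz_i\psi(\ip u{x_i})=B_X(u)+S_1(u)+S_2(u).
\]
Here $S_1$ collects the indices outside $I$, and $S_2(u)=\sum_{i\in I}a_i(\psi-\varphi)(\ip u{x_i})$ is a polynomial of degree at most $p-2$. Under Lemma~\ref{le:sample}a), $S_1$ and the coefficients of $S_2$ are polynomially bounded. Rounding these coefficients, $S_2$ is uniformly within $1$ of an element $S_2'$ of a deterministic family of size $\exp(Cd^{p-2}\log d)\le\exp(\ell)$.

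Condition on $(x_i)_{i\notin I}$, and apply \eqref{eq:tail} to $\pm(a,S_1+S_2')$. Take a union bound over $z$, $S_2'$ and the sign. The total failure probability is at most $2\exp(-\ell)+o(1)$. Outside the failure event, the maximum and the minimum of $B_X+S_1+S_2'$ both differ from its mean by more than $(e_p-6\eta)\sqrt d$. Its maximum modulus is then at least $(e_p-6\eta)\sqrt d$. By \eqref{eq:psi},
\[
(1+\eta)h(z)\ge\big((e_p-6\eta)\sqrt d-1\big)\,|z^{\le K}| ,
\]
which proves the lemma.
\end{proof}

\end{document}
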